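# Sharp iteration bounds for the residual test in Krylov methods for regularized quadratic subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of iterations that Krylov-space minimizers of trust-region and regularized quadratic problems need, in exact arithmetic, before the scaled gradient residual first falls to $\epsilon$. Let $\kappa$ bound the condition number of the optimally shifted Hessian on the Krylov space. The familiar dependence on $\sqrt\kappa$ ends at $\kappa\approx\epsilon^{-4/3}$. Beyond this point the count is of order $\epsilon^{-2/3}\log^{2/3}(e\kappa\epsilon^{4/3})$, until it levels off at $(1+o(1))/(8\epsilon^2)$. Our upper and lower bounds agree up to absolute constants for all $\kappa\ge2$ and $\epsilon\le1/3$. In this range their ratio tends to one when $\epsilon\to0$ and $\kappa\epsilon^{4/3}$ tends to either zero or infinity.

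## 1 Introduction

We ask how many iterations the standard subspace methods may take to meet their stopping test when applied to the trust-region subproblem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad q(x):=g^Tx+\tfrac12x^THx\quad\text{subject to}\quad\|x\|\le\delta\tag{1.1}$$

or to the regularization subproblem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad q(x)+\tfrac1p\sigma\|x\|^p.\tag{1.2}$$

The matrix $H$ is symmetric and may be indefinite, $g\neq0$, $\delta,\sigma>0$, $p>2$, and the norm is Euclidean. Arithmetic is exact throughout.

The GLTR [8] and GLRT [4] methods compute the global minimizer $x_k$ of (1.1) or (1.2) over $\mathcal K_k=\operatorname{span}\{g,Hg,\dots,H^{k-1}g\}$. They stop when the residual

$$r_k:=g+Hx_k+\mu_kx_k$$

is small. Here $\mu_k$ is the Lagrange multiplier for (1.1), and $\mu_k=\sigma\|x_k\|^{p-2}$ for (1.2).

The spaces stop growing at some dimension $m$, where $r_m=0$. The restriction $A$ of $H+\mu_mI$ to $\mathcal K_m$ is positive definite, even in the so-called hard case. Let $L,R>0$ and $1<\kappa\le\infty$ be such that

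$$\|x_m\|\le R\quad\text{and the eigenvalues of $A$ lie in }[L/\kappa,L].\tag{1.3}$$

For $0<\epsilon<1$, we study the iteration count

$$N:=\min\{k\ge1:\ \|r_k\|\le\epsilon LR\}.\tag{1.4}$$

We write $\bar N(\epsilon,\kappa)$ for its supremum over all problems (1.1), of any dimension, that satisfy (1.3). All our statements also hold if the supremum is instead taken over problems (1.2) with a fixed $p$ and arbitrary $\sigma$.

Gould and Simoncini [9, Thm. 3.4] bound $\|r_k\|$ in terms of the condition number $\kappa_k$ of $H+\mu_kI$ projected onto $\mathcal K_k$. For (1.1), their theorem gives

$$\|r_k\|\le2\delta\|H\|\kappa_k\left(\frac{\sqrt{\kappa_k}-1}{\sqrt{\kappa_k}+1}\right)^{k-1}.\tag{1.5}$$

When $LR$ is comparable to $\delta\|H\|$, this yields $N=O(\sqrt{\kappa_*}\log(\kappa_*/\epsilon))$, where $\kappa_*=\max_k\kappa_k$. Jia and Wang [10] obtain a priori residual bounds for (1.1) in the easy case, with the Chebyshev factor of the optimally shifted Hessian; see also [6]. Zhang, Shen and Li [16] and Carmon and Duchi [1, 2] bound the objective error. These estimates deteriorate without limit as the problem approaches the hard case.

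We prove explicit upper bounds on $N$ for all $\epsilon$ and $\kappa$, and construct examples that match them. As $\epsilon\to0$, the outcome is as follows.

| Range | Asymptotic value of $\bar N(\epsilon,\kappa)$ |
|---|---|
| $\kappa\ge2$ and $\kappa\epsilon^{4/3}\to0$ | $\log(\epsilon^{-1}\kappa^{-3/4})\big/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ |
| $\kappa\epsilon^{4/3}\to\infty$ and $\epsilon^2\log\kappa\to0$ | $\frac14\big(3\epsilon^{-1}\log(\kappa\epsilon^{4/3})\big)^{2/3}$ |
| $\log(\kappa\epsilon^{4/3})\ge1/(6\epsilon^2)$, including $\kappa=\infty$ | $1/(8\epsilon^2)$ |

A single formula, (3.6), covers the last two rows and the transition between them.

Section 2 establishes two properties of the iterates. The upper bounds are proved in §3 and the lower bounds in §4. We close in §5 with the limits of the analysis.

## 2 Properties of the Krylov solutions

Replace $H,g,\delta,\sigma$ by $H/L$, $g/(LR)$, $\delta/R$, $\sigma R^{p-2}/L$. This leaves $N$ unchanged, so **in all proofs we take $L=R=1$.**

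We choose the signs of the orthonormal Lanczos vectors $V_k=(v_1,\dots,v_k)$ so that $v_1=-g/\|g\|$ and

$$HV_k=V_kT_k-\gamma_kv_{k+1}e_k^T.$$

The tridiagonal matrix $T_k$ has off-diagonal entries $-\gamma_j$, with $\gamma_j>0$ for $j<m$ and $\gamma_m=0$.

The standard characterization of global minimizers [4, 7, 13] says that $x_k=V_ky_k$ is optimal in $\mathcal K_k$ if and only if

$$(T_k+\mu_kI)y_k=\|g\|e_1,\qquad T_k+\mu_kI\succeq0.\tag{2.1}$$

For (1.1) the multiplier must satisfy $\mu_k\ge0$, $\|x_k\|\le\delta$ and $\mu_k(\delta-\|x_k\|)=0$, while for (1.2) it is $\sigma\|x_k\|^{p-2}$.

A null vector of an irreducible tridiagonal matrix has a nonzero first entry, so (2.1) forces $T_k+\mu_kI\succ0$. Whenever $T_k+\mu I\succ0$, it is an irreducible M-matrix. Its inverse then has positive entries, which decrease strictly with $\mu$. In particular $y_k>0$, and

$$r_k=-\|r_k\|v_{k+1},\qquad\|r_k\|=\gamma_ke_k^Ty_k.\tag{2.2}$$

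We also use the monotonicity of the multipliers,

$$0\le\mu_1\le\mu_2\le\dots\le\mu_m,\tag{2.3}$$

proved in [12] for (1.1) and in [3] for (1.2).

Let $f$ be the objective of the problem at hand, and put

$$G_k:=2[f(x_k)-f(x_m)],\qquad\theta_k:=\lambda_{\min}(T_k+\mu_mI)\in(0,1].$$

Both sequences are nonincreasing. For $k>m$, we give $x_k,\mu_k,G_k,\theta_k$ their values at $m$. Let $\mathcal P_k$ be the set of polynomials $\pi$ of degree at most $k$ with $\pi(0)=1$.

Our first lemma follows [1, 16] in comparing $x_k$ with a polynomial approximation to the solution of $Ax=-g$. Here the comparison point need not be feasible.

**Lemma 2.1.** Let $k\ge1$, $\pi\in\mathcal P_k$ and $z=\pi(A)x_m$. Then

$$G_k\le z^TAz+\theta_k\max\big(0,\ \|x_m\|^2-\|x_m-z\|^2\big).$$

**Proof.** Let $\ell(x)=2q(x)+\mu_k\|x\|^2$. Then $G_k\le\ell(x_k)-\ell(x_m)$. For (1.1), this follows from $\mu_k(\|x_k\|^2-\|x_m\|^2)\ge0$. For (1.2), it follows from the convexity of $t\mapsto2\sigma t^{p/2}/p$, whose derivative at $\|x_k\|^2$ is $\mu_k$.

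By (2.1), $x_k$ minimizes $\ell$ over $\mathcal K_k$. Since $Ax_m=-g$, we have $x_m-z\in\mathcal K_k$, and so

$$G_k\le\ell(x_m-z)-\ell(x_m)=z^TAz+(\mu_m-\mu_k)\big(\|x_m\|^2-\|x_m-z\|^2\big).$$

Finally, $0\le\mu_m-\mu_k\le\theta_k$ by (2.1) and (2.3). □

The second lemma extends to both subproblems a relation that holds with equality for conjugate gradients.

**Lemma 2.2.** For $1\le k<m$,

$$\|r_k\|\,\|r_{k+1}\|\le\gamma_{k+1}(G_k-G_{k+1}).$$

**Proof.** By (2.2), the left side equals $-\gamma_{k+1}r_k^Tx_{k+1}$. It therefore suffices to show that

$$E:=G_k-G_{k+1}+r_k^Tx_{k+1}\ge0.$$

The relations $r_{k+1}^Tx_k=0$ and $r_j^Tx_j=0$ give

$$-r_k^Tx_{k+1}=g^T(x_k-x_{k+1})+(\mu_{k+1}-\mu_k)x_k^Tx_{k+1},\qquad2q(x_j)=g^Tx_j-\mu_j\|x_j\|^2.$$

For (1.1), complementarity and (2.3) now yield

$$E=(\mu_{k+1}-\mu_k)(\delta^2-x_k^Tx_{k+1})\ge0.$$

For (1.2), we have $2f(x_j)=g^Tx_j-\frac{p-2}p\sigma\|x_j\|^p$. By (2.3) we may write $\|x_k\|=ce^{-h}$ and $\|x_{k+1}\|=ce^h$ with $h\ge0$. Since $x_k^Tx_{k+1}\le c^2$,

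$$E\ge2\sigma c^p\left[\tfrac{p-2}p\sinh(ph)-\sinh((p-2)h)\right].$$

This is nonnegative because $\sinh$ is convex on $[0,\infty)$ and vanishes at zero. □

## 3 Iteration bounds

### 3.1 Bounds in terms of the leftmost Ritz value

We first limit the number of iterations that can be spent in a given range of objective values.

**Lemma 3.1.** If $1\le k\le l<N$, then

$$l-k+1\le3+\frac{(1-\theta_l)(G_k-G_l)}{4\epsilon^2}.\tag{3.1}$$

Consequently, for every $k\ge1$,

$$N\le k+3+\frac{G_k}{4\epsilon^2}.\tag{3.2}$$

**Proof.** Let $d=l-k$. We may assume $d\ge3$. The principal submatrix of $T_l+\mu_mI$ with indices $k+1,\dots,l$ has its spectrum in $[\theta_l,1]$. Subtracting its Rayleigh quotient at $(1,1,\dots)^T$ from that at $(1,-1,\dots)^T$ gives

$$\frac4d\sum_{j=k+1}^{l-1}\gamma_j\le1-\theta_l.$$

The residual norms at iterations $k,\dots,l$ exceed $\epsilon$. Lemma 2.2 and the Cauchy–Schwarz inequality thus give

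$$(d-1)^2\epsilon^2\le\Bigg(\sum_{j=k}^{l-2}\sqrt{\gamma_{j+1}(G_j-G_{j+1})}\Bigg)^2\le\frac d4(1-\theta_l)(G_k-G_l).$$

Since $(d-1)^2/d\ge d-2$, we obtain (3.1). If $k<N$, taking $l=N-1$ gives (3.2). Otherwise (3.2) is trivial. □

We need two classical families of polynomials. For $0\le s<1$, define

$$\omega(s):=\log\frac{1+\sqrt s}{1-\sqrt s},\qquad\text{so that}\qquad2\sqrt s\le\omega(s)\le\frac{2\sqrt s}{1-s}.\tag{3.3}$$

The scaled Chebyshev polynomial $C_{j,s}\in\mathcal P_j$ satisfies $|C_{j,s}|\le2e^{-j\omega(s)}$ on $[s,1]$. The Fejér polynomial $F_j\in\mathcal P_{j-1}$ is defined by

$$F_j(\sin^2\vartheta)=\frac{\sin^2(j\vartheta)}{j^2\sin^2\vartheta},$$

and satisfies $0\le F_j(t)\le\min(1,1/(j^2t))$ on $(0,1]$.

We also track the minimal residuals of the linear system $Ax=-g$,

$$M_k:=\min_{\pi\in\mathcal P_k}\|\pi(A)g\|.$$

They are nonincreasing, and $M_m=0$. The next lemma shows that a large objective error forces a large Ritz value, which makes $M_k$ decay quickly. Soon after $M_k$ reaches $1/\kappa$, the objective error must be small.

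**Lemma 3.2.** Let $k,j\ge1$.

(i) $M_k\le k^{-2}$ and $G_k\le\theta_k+k^{-2}$.

(ii) If $0\le s<1$ and $s\le\theta_{k+j+1}$, then $M_{k+j}\le2e^{-j\omega(s)}M_k$.

(iii) If $\kappa<\infty$ and $M_k\le1/\kappa$, then $G_{k+j+1}\le1/\kappa+j^{-2}$.

**Proof.** For (i), take $\pi=F_k$ and $z=\pi(A)x_m$. Then $\|\pi(A)g\|=\|Az\|\le k^{-2}$ and $z^TAz\le k^{-2}$. Apply Lemma 2.1.

For (ii), let $l=\min(k+j+1,m)$. Every polynomial $\psi$ of degree at most $k+j$ satisfies

$$\psi(A)g=-\|g\|V_l\,\psi(T_l+\mu_mI)e_1.$$

The spectrum of $T_l+\mu_mI$ lies in $[s,1]$. If $\pi$ attains $M_k$, we apply this identity to $\pi$ and to $C_{j,s}\pi$, and the claim follows.

For (iii), the case $m=1$ is trivial. Otherwise $\theta:=\theta_{k+j+1}<1$. Let $\pi$ attain $M_{k+j}$, and put $z=\pi(A)x_m$. Then $\|Az\|=M_{k+j}\le1/\kappa$. By (ii) and (3.3),

$$\|z\|\le\kappa M_{k+j}\le\min\big(1,\,2e^{-2j\sqrt\theta}\big).$$

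Lemma 2.1 gives

$$G_{k+j+1}\le z^TAz+2\theta\|z\|\le\frac1\kappa+4\theta e^{-2j\sqrt\theta}\le\frac1\kappa+\frac4{e^2j^2}.\qquad\square$$

### 3.2 Bounds on the number of iterations

When $\kappa\le\epsilon^{-4/3}$, put

$$N_1:=\frac{\log(\epsilon^{-1}\kappa^{-3/4})}{\omega(1/\kappa)}.\tag{3.4}$$

For larger $\kappa$ we use the function

$$\Phi(s):=\frac14\int_0^s(1-t)\omega(t)\,dt=\frac{\sqrt s\,(3-s)}{12}-\frac{(1-s)^2\omega(s)}8,\tag{3.5}$$

which increases from $\Phi(0)=0$ to $\Phi(1)=1/6$. When $\kappa>\epsilon^{-4/3}$, define $\Lambda$, $s_*\in(0,1]$ and $N_2$ by

$$\Lambda:=\min\Big(\log(\kappa\epsilon^{4/3}),\frac1{6\epsilon^2}\Big),\qquad\Phi(s_*)=\epsilon^2\Lambda,\qquad N_2:=\frac{s_*(2-s_*)}{8\epsilon^2}.\tag{3.6}$$

The substitution $\tau=t(2-t)/8$ in (3.5) shows that

$$\int_0^{\epsilon^2N_2}\Omega(\tau)\,d\tau=\epsilon^2\Lambda,\qquad\text{where}\quad\Omega(\tau):=\omega\big(1-\sqrt{1-8\tau}\big).\tag{3.7}$$

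By (3.3), $\Phi(s)\le s^{3/2}/3$ and $\Omega(\tau)\ge4\sqrt\tau$. Hence

$$\frac{2-s_*}8\Big(\frac{3\Lambda}\epsilon\Big)^{2/3}\le N_2\le\frac14\Big(\frac{3\Lambda}\epsilon\Big)^{2/3}.\tag{3.8}$$

The two sides agree asymptotically when $\epsilon^2\Lambda\to0$. At the other extreme, $N_2=1/(8\epsilon^2)$ when $\epsilon^2\Lambda=1/6$.

We can now state our main upper bounds.

**Theorem 3.3.** Suppose that (1.1) or (1.2) satisfies (1.3), and let $0<\epsilon<1$.

(i) If $\kappa\le\epsilon^{-4/3}$, then

$$N\le N_1+3\sqrt\kappa+6.$$

(ii) If $\kappa>\epsilon^{-4/3}$ and $\Lambda\ge1$, then

$$N\le\Big(1+\frac5{\sqrt\Lambda}\Big)N_2+3\epsilon^{-2/3}+5\sqrt\Lambda+16=\big(1+O(\Lambda^{-1/2})\big)N_2,$$

with an absolute implied constant.

(iii) For every $\kappa\le\infty$,

$$N\le\frac1{8\epsilon^2}+\frac5{2\epsilon}+7.$$

**Proof.** *Part (i).* Write $\omega=\omega(1/\kappa)$, and set

$$i=\lceil\sqrt\kappa\rceil,\qquad j=\big\lceil\tfrac12(N_1+\omega^{-1}\log4)\big\rceil,\qquad k=2i+2j-1.$$

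The polynomial $\pi(t)=(1-\kappa t)F_i(t)^2C_{j,1/\kappa}(t)^2$ belongs to $\mathcal P_k$. On $[1/\kappa,1]$ it satisfies

$$0\le-\pi(t)\le\frac{4e^{-2j\omega}}{\kappa t}\le\frac{\epsilon\kappa^{3/4}}{\kappa t}.$$

Thus $z=\pi(A)x_m$ satisfies $\|x_m-z\|\ge\|x_m\|$ and $z^TAz\le\epsilon^2\sqrt\kappa$. Lemma 2.1 gives $G_k\le\epsilon^2\sqrt\kappa$. From (3.2) and $1/\omega\le\sqrt\kappa/2$, we obtain

$$N\le N_1+\big(2+\log2+\tfrac14\big)\sqrt\kappa+6,$$

which proves (i).

*A partition of the iterations.* Put $w=\epsilon^{-2/3}$ and $k_0=\lceil w\rceil$. We shall choose $s\in(0,1]$, an integer $B\ge1$, and an index $K$ with $k_0\le K\le\infty$. Let $t_i=is/B$ and

$$\mathcal I=\{k:\ k_0\le k<\min(K,N)\}.$$

Split $\mathcal I$ into sets $\mathcal I_0,\dots,\mathcal I_{B+1}$ according to whether $G_k-w^{-2}$ lies in

$$(-\infty,0],\quad(t_0,t_1],\quad\dots,\quad(t_{B-1},t_B],\quad(s,\infty).$$

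Each $\mathcal I_i$ consists of consecutive integers. Let $n_i=|\mathcal I_i|$. By Lemma 3.2(i),

$$\theta_k>t_{i-1}\qquad\text{for }k\in\mathcal I_i,\ i\ge1.\tag{3.9}$$

Therefore (3.1) gives

$$n_0\le3+\frac w4,\qquad n_i\le3+\frac{s(1-t_{i-1})}{4B\epsilon^2}\quad(1\le i\le B).\tag{3.10}$$

*Part (iii).* Take $s=1$ and $K=\infty$. Then $n_{B+1}=0$ by (3.9), and

$$N\le k_0+|\mathcal I|\le\frac1{8\epsilon^2}\Big(1+\frac1B\Big)+3B+\frac54w+4.$$

Choose $B=\lceil1/(5\epsilon)\rceil$ and use $w\le1/\epsilon$.

*Part (ii).* If $s_*=1$, the inequality follows from (iii). Suppose that $s_*<1$, so that $\Lambda=\log(\kappa/w^2)$. Take $s=s_*$, and let $K$ be the first index at least $k_0$ with $M_K\le1/\kappa$.

Lemma 3.2(iii) gives $G_{K+k_0+1}\le2w^{-2}$. Hence $N\le K+k_0+4+w/2$ by (3.2). Since $\min(K,N)\le k_0+|\mathcal I|$, it follows that

$$N\le|\mathcal I|+\tfrac52w+6.\tag{3.11}$$

Write $\omega_i=\omega(t_{i-1})$ and $\omega_*=\omega(s_*)=\omega_{B+1}$. If $i\ge1$ and $\mathcal I_i=\{k,\dots,l\}$ is nonempty, then

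$$M_l\le2e^{-(n_i-2)\omega_i}M_k.$$

For $n_i\le2$ this follows from monotonicity. Otherwise it follows from (3.9) and Lemma 3.2(ii) with $j=n_i-2$.

The sets $\mathcal I_i$ are disjoint, and $1/\kappa<M_k\le w^{-2}$ throughout $\mathcal I$. Taking logarithms and summing therefore gives

$$\sum_{i=1}^{B+1}(n_i-2)\omega_i\le\Lambda+(B+1)\log2,$$

where empty sets contribute nonpositive terms. Thus

$$\sum_{i=1}^{B+1}n_i\frac{\omega_i}{\omega_*}\le2(B+1)+\frac{\Lambda+(B+1)\log2}{\omega_*}.\tag{3.12}$$

The function $\psi(t)=(1-t)(1-\omega(t)/\omega_*)$ decreases from one to zero on $[0,s_*]$. Its left Riemann sum on our partition exceeds its integral by at most $s_*/B$. By (3.10) and (3.6),

$$\sum_{i=1}^{B+1}n_i\Big(1-\frac{\omega_i}{\omega_*}\Big)\le3B+\frac1{4\epsilon^2}\Big(\frac{s_*}B+\int_0^{s_*}\psi\Big)=3B+\frac{s_*}{4B\epsilon^2}+N_2-\frac\Lambda{\omega_*}.\tag{3.13}$$

We add (3.12) and (3.13), and use (3.11) and the bound on $n_0$. This gives

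$$N\le N_2+\frac{s_*}{4B\epsilon^2}+\frac{(B+1)\log2}{\omega_*}+5B+\frac{11}4w+11.$$

By (3.6) and (3.7), $s_*/(4\epsilon^2)\le2N_2$ and $\Lambda\le\omega_*N_2$. The stated inequality follows with $B=\lceil\sqrt\Lambda\rceil$, since $B+1\le3\sqrt\Lambda$ and $2+3\log2<5$.

Finally, (3.8) and $\epsilon^{-2}\ge6\Lambda$ imply $w=O(\Lambda^{-2/3}N_2)$ and $\Lambda=O(N_2)$. These give the relative form of the bound. □

The theorem can also be read as a residual estimate.

**Corollary 3.4.** Under (1.3),

$$\min_{1\le j\le k}\|r_j\|\le\frac{LR}{\kappa^{3/4}}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{k-3\sqrt\kappa-6}\qquad\text{for }k\ge3\sqrt\kappa+6,\tag{3.14}$$

and, whatever the value of $\kappa$,

$$\min_{1\le j\le k}\|r_j\|\le\frac{LR}{\sqrt{8k}-10}\qquad\text{for }k\ge16.\tag{3.15}$$

**Proof.** Set $\epsilon LR$ equal to the right side. Theorem 3.3(i) or (iii), respectively, gives $N\le k$. □

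### 3.3 Comments

For $\kappa\ge2$, the shift in the exponent of (3.14) costs only an absolute factor. Thus (3.14) has a prefactor of order $\kappa^{-3/4}$ where (1.5) has $\kappa_k$. The gain is larger for ill-conditioned problems. If $\kappa=\epsilon^{-2}$, the Chebyshev count is of order $\epsilon^{-1}\log(1/\epsilon)$, whereas $N_2\sim\frac14(2\epsilon^{-1}\log(1/\epsilon))^{2/3}$.

The scale $LR$ is controlled by the data. We have $\lambda_{\min}(A)\|x_m\|\le\|g\|$ and $\lambda_{\max}(A)\le\lambda_{\min}(A)+2\|H\|$. For (1.1), the smallest admissible $L$ and $R$ therefore satisfy $LR\le2\delta\|H\|+\|g\|$, and (3.15) needs no further spectral information.

The minimum over $j$ in (3.15) cannot be removed. To see this, fix $k$ and take $\delta=1$. Let $-H$ be an irreducible nonnegative tridiagonal matrix of order $k+1$ that tends to $\frac12(e_k+e_{k+1})(e_k+e_{k+1})^T$, and let $g\to0$ along $-e_1$. Then $x_k\to e_k$, $\|r_k\|\to\frac12$ and $\lambda_{\max}(A)\to1$. So no worst-case bound on a single iterate can give Theorem 3.3(iii).

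The exponent $2/3$ has a precedent in convex optimization, where Nesterov [14] combines an $O(k^{-2})$ objective bound with a descent inequality. Combining (3.2) with the sublinear objective bound of Carmon and Duchi [1, 2] would likewise give this exponent, with a logarithmic factor depending on the leftmost eigencomponent of $g$. The leading constants and the two transitions come from following $G_k$, $\theta_k$ and $M_k$ together. For the related eigenvalue problem, residual bounds without a spectral gap were studied by Kuczyński [11], and slow convergence of the Lanczos method by Scott [15].

## 4 Worst-case examples

We now show that Theorem 3.3 is sharp. All the examples satisfy (1.3) with $L=R=1$. They also have $\|g\|>\epsilon$, so the zero vector does not pass the residual test. We begin with the usual Toeplitz example.

**Theorem 4.1.** If $0<\epsilon<1$ and $1<\kappa\le\epsilon^{-4/3}$, then $\bar N(\epsilon,\kappa)>N_1$.

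**Proof.** Write $\omega=\omega(1/\kappa)$ and $\gamma=(1-1/\kappa)/4$. Let $A$ be tridiagonal of order $m>N_1+1$, with off-diagonal entries $-\gamma$ and diagonal entries $2\gamma\cosh\omega=(1+1/\kappa)/2$. Its spectrum lies in $[1/\kappa,1]$. Its leading blocks $A_k$ satisfy

$$e_j^TA_k^{-1}e_1=\frac{\sinh((k+1-j)\omega)}{\gamma\sinh((k+1)\omega)}\le\frac{e^{-j\omega}}\gamma.$$

Take $g=-\gamma(e^{2\omega}-1)^{1/2}e_1$, so that $\|A^{-1}g\|<1$. For (1.1), take $H=A$ and $\delta=1$. For (1.2), take $H=A-\sigma\|A^{-1}g\|^{p-2}I$. In both cases $x_m=-A^{-1}g$ and $H+\mu_mI=A$.

By (2.2), (2.3) and the monotonicity of the inverse, for $1\le k<m$,

$$\|r_k\|\ge\frac{\|g\|\sinh\omega}{\sinh((k+1)\omega)}>\|g\|(1-e^{-2\omega})e^{-k\omega}=\frac{2\kappa^{-1/4}}{\sqrt\kappa+1}e^{-k\omega}\ge\kappa^{-3/4}e^{-k\omega}.$$

The same chain with $k=0$ bounds $\|g\|$. The last expression is at least $\epsilon$ when $k\le N_1$. □

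For larger $\kappa$, we let the tridiagonal entries grow slowly. Each iteration then reveals a little more negative curvature, just enough to keep the residual above $\epsilon$.

**Theorem 4.2.** For each $\eta\in(0,1/3)$ there is a $\Lambda_0$, depending only on $\eta$, such that

$$\bar N(\epsilon,\kappa)\ge(1-3\eta)N_2$$

whenever $\kappa>\epsilon^{-4/3}$ and $\Lambda\ge\Lambda_0$.

**Proof.** Fix $\eta$. Throughout, $\Lambda$ is sufficiently large, and $o(1)$ denotes a quantity that tends to zero as $\Lambda\to\infty$, uniformly in $\epsilon$ and in the iteration index. Note that $\epsilon\le(6\Lambda)^{-1/2}\to0$, and that $N_2\to\infty$ by (3.8).

*Step 1: the example.* Set

$$c^2=\tfrac12(1+\eta)\epsilon^2,\qquad d=\Big\lfloor\frac{1-\eta}{1+\eta}N_2\Big\rfloor-1,\qquad\beta=(d\Lambda)^{-1/4},$$

$$b_j=\sqrt{\tfrac1{16}-c^2(d-j)}\quad(0\le j\le d),\qquad a_j=b_{j-1}+b_j\quad(1\le j\le d).$$

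Since

$$2c^2(d+1)\le(1-\eta)\epsilon^2N_2\le(1-\eta)/8,\tag{4.1}$$

the $b_j$ increase from $b_0\ge\sqrt\eta/4$ to $b_d=1/4$. Also $d\Lambda\le1/(48\epsilon^4)$ and $\beta\to0$, so $\epsilon<\beta\le b_0$.

Let $P$ be the symmetric tridiagonal matrix with indices $0,\dots,d$ and entries

$$P_{00}=P_{01}=\beta,\qquad P_{jj}=a_j\quad(1\le j\le d),\qquad P_{j,j+1}=b_j\quad(1\le j<d).$$

Consider (1.1) with $H=-P$, $g=-\beta e_0$ and $\delta=1$. Its Lanczos vectors are $e_0,\dots,e_d$, and $m=d+1$. All multipliers are positive by (2.1), so $\|x_k\|=1$ for every $k\ge1$.

*Step 2: the largest eigenvalue of $A$.* The matrix $P$ is positive semidefinite by diagonal dominance. It is irreducible, its row sums are at most one, and the first is less than one. Hence $\lambda:=\lambda_{\max}(P)<1$, and $(I-P)^{-1}$ has positive entries.

Let $z_0=2\beta$ and $z_j=2\beta^2/b_0$ for $j\ge1$. Then $(I-P)z\ge\beta e_0$ entrywise. In row zero this follows from $\beta\le b_0\le1/4$, in row one from $1-a_1-b_1\ge b_0$, and in the other rows from the row sums. Consequently

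$$\|(I-P)^{-1}g\|^2\le\|z\|^2=4\beta^2+\frac4{\Lambda b_0^2}<1.$$

Thus $\mu_m<1$ and $A=\mu_mI-P\preceq I$.

*Step 3: the smallest eigenvalue of $A$.* Let $u>0$ be the unit eigenvector of $P$ for $\lambda$. From $(\lambda-\beta)u_0=\beta u_1$ and $2\beta\le a_1\le\lambda<1$, we get $\beta u_1\le u_0\le u_1$. Since $(\mu_m-\lambda)u^Tx_m=\beta u_0$,

$$\lambda_{\min}(A)=\mu_m-\lambda\ge\beta^2u_1.\tag{4.2}$$

Put $\phi_0=0$ and $\phi_j=u_j/u_1$ for $j\ge1$. The eigenvalue equations, with $\lambda<1$ and $b_j\ge b_{j-1}$, give

$$b_{j-1}(\phi_{j+1}+2\phi_j+\phi_{j-1})\le\phi_j\qquad(1\le j<d).$$

Let $\alpha_j=\omega(1-4b_{j-1})$, so that $2\cosh\alpha_j=1/b_{j-1}-2$. The last inequality becomes

$$\phi_{j+1}-e^{-\alpha_j}\phi_j\le e^{\alpha_j}\big(\phi_j-e^{-\alpha_j}\phi_{j-1}\big).$$

Because the $\alpha_j$ decrease, induction bounds the left side by $\exp(\alpha_1+\dots+\alpha_j)$. With $S=\sum_{j=1}^d\alpha_j$, we obtain $\phi_j\le de^S$. The normalization of $u$ then gives $u_1\ge(2d^3)^{-1/2}e^{-S}$.

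Since $\Omega$ is increasing, (4.1) and (3.7) imply

$$S=\sum_{i=1}^d\Omega(2c^2i)\le\frac1{2c^2}\int_0^{(1-\eta)\epsilon^2N_2}\Omega\le(1-\eta)\Lambda.$$

Moreover $d\le(\Lambda/\epsilon)^{2/3}$ by (3.8). Substituting in (4.2), we find

$$\frac1{\lambda_{\min}(A)}\le\sqrt{2\Lambda}\,d^2e^S\le\sqrt2\,\Lambda^{11/6}\epsilon^{-4/3}e^{(1-\eta)\Lambda}\le\epsilon^{-4/3}e^\Lambda\le\kappa.$$

The example therefore satisfies (1.3).

*Step 4: the residuals.* We have $\|g\|=\|r_1\|=\beta>\epsilon$. Fix $1\le k<d$ and write $\mu=\mu_{k+1}$, so that $2b_0\le a_1<\mu<1$.

Let $\xi,\zeta_1,\dots,\zeta_k>0$ be the nonzero entries of $x_{k+1}$. Row zero of (2.1) reads $(\mu-\beta)\xi=\beta(1+\zeta_1)$, and so $\xi\le2\beta/b_0$. Define $\zeta_0=\beta\xi/b_0$ and $\zeta_{k+1}=0$. Then

$$b_{j-1}\zeta_{j-1}+b_j\zeta_{j+1}=(\mu-a_j)\zeta_j\qquad(1\le j\le k),\tag{4.3}$$

$$\|r_{k+1}\|=b_k\zeta_k,\qquad\sum_{j=1}^k\zeta_j^2=1-o(1),\qquad\zeta_0^2\le\frac4{d\Lambda b_0^4}.\tag{4.4}$$

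Let $J=\lceil2\eta^{-3/2}\rceil$, and suppose first that $k<J$. Equation (4.3) gives $\zeta_{j-1}\le\zeta_j/b_0$, and hence $1-o(1)\le Jb_0^{-2J}\zeta_k^2$. So $\|r_{k+1}\|$ is bounded below by a positive constant depending only on $\eta$, and it exceeds $\epsilon$.

Now suppose that $k\ge J$. We use a summation identity of the kind developed for orthogonal polynomials by Dombrowski and Nevai [5]. Multiplying (4.3) by $b_j\zeta_{j+1}-b_{j-1}\zeta_{j-1}$ and summing over $j$ gives

$$b_k^2\zeta_k^2=c^2\sum_{j=1}^k\zeta_j^2+\sum_{j=1}^{k-1}(a_{j+1}-a_j)b_j\zeta_j\zeta_{j+1}+Z,\tag{4.5}$$

where $Z=b_0^2(\zeta_0^2+\zeta_1^2)-(\mu-a_1)b_0\zeta_0\zeta_1$. The sequence $b_j$ is concave, so

$$(a_{j+1}-a_j)b_j=\frac{2c^2b_j}{b_{j+1}+b_{j-1}}\ge c^2.$$

To bound $Z$, minimize it over $\zeta_1$. Using $0<\mu-a_1\le1-2b_0$, then $1-4b_0\le1-16b_0^2=16c^2d$, and then (4.4), we obtain

$$Z\ge-\tfrac14(1-4b_0)\zeta_0^2\ge-\frac{16c^2}{\Lambda b_0^4}.$$

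Thus (4.5) yields

$$\|r_{k+1}\|^2\ge c^2\big(2-\tfrac12D-o(1)\big),\qquad D:=\zeta_1^2+\sum_{j=1}^k(\zeta_j-\zeta_{j+1})^2.\tag{4.6}$$

It remains to bound $D$. Multiplying (4.3) by $\zeta_j$ and summing gives

$$b_0D\le b_0\zeta_1^2+\sum_{j=1}^kb_j(\zeta_j-\zeta_{j+1})^2=\sum_{j=1}^k(2a_j-\mu)\zeta_j^2+b_0\zeta_0\zeta_1.$$

By (2.1), $\mu$ is at least the Rayleigh quotient of $P$ at $e_{k-J+1}+\dots+e_k$, which is at least $(4-2/J)b_{k-J}$. Therefore, for $j\le k$,

$$2a_j-\mu\le4b_k-\mu\le\frac{2Jc^2}{b_0}+\frac1{2J}.$$

It follows that $D\le1/(2Jb_0)+o(1)\le\eta+o(1)$. By (4.6),

$$\|r_{k+1}\|^2\ge(1+\eta)\big(1-\tfrac14\eta-o(1)\big)\epsilon^2>\epsilon^2.$$

All of $\|r_1\|,\dots,\|r_d\|$ thus exceed $\epsilon$, and $N=d+1\ge(1-3\eta)N_2$.

*Step 5: the regularization subproblem.* Fix the example above and its multipliers $\mu_k$. For $\nu>0$, consider (1.2) with the same $g$, with $H=-P-\nu I$, and with $\sigma=\mu_m+\nu$. By (2.1), this problem has the same $x_m$ and the same $A$, so it satisfies (1.3).

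Write its iterates as $\hat x_k$ and its multipliers as $\nu+\hat\mu_k$. By (2.1) and (2.3), $0<\hat\mu_k\le\mu_m$. Hence

$$\|\hat x_k\|^{p-2}=\frac{\nu+\hat\mu_k}{\nu+\mu_m}\to1\qquad\text{as }\nu\to\infty.$$

With $T_k$ taken from the trust-region example, $\|(T_k+\mu I)^{-1}e_1\|$ is continuous and strictly decreasing in $\mu$ wherever $T_k+\mu I\succ0$. So $\hat\mu_k\to\mu_k$ and $\hat x_k\to x_k$. The finitely many strict inequalities $\|r_k\|>\epsilon$ therefore persist for large $\nu$. □

Together, the upper and lower bounds determine the worst case.

**Corollary 4.3.** For $0<\epsilon\le1/3$ and $2\le\kappa\le\infty$, the count $\bar N(\epsilon,\kappa)$ lies within absolute constant factors of

$$\begin{cases}\sqrt\kappa\,\log(e\,\epsilon^{-1}\kappa^{-3/4})&\text{if }\kappa\le\epsilon^{-4/3},\\[3pt]\min\big(\epsilon^{-2/3}\log^{2/3}(e\kappa\epsilon^{4/3}),\ \epsilon^{-2}\big)&\text{if }\kappa>\epsilon^{-4/3}.\end{cases}$$

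In the same range, $\bar N/N_1\to1$ as $\kappa\epsilon^{4/3}\to0$, and $\bar N/N_2\to1$ as $\epsilon\to0$ and $\kappa\epsilon^{4/3}\to\infty$.

**Proof.** For $\kappa\ge2$, (3.3) gives $\sqrt\kappa/4\le1/\omega(1/\kappa)\le\sqrt\kappa/2$. Both limits then follow from Theorems 3.3, 4.1 and 4.2.

The count $\bar N$ is nondecreasing in $\kappa$. The upper estimates follow from Theorem 3.3 and (3.8), after increasing $\kappa$ to $e\epsilon^{-4/3}$ if $0<\Lambda<1$.

The lower estimates follow from Theorem 4.1, and from Theorem 4.2 with $\eta=1/6$, except when $\log(\epsilon^{-1}\kappa^{-3/4})$ or $\Lambda$, respectively, is below an absolute constant. In those cases we need only bound $\bar N$ below by a fixed multiple of $\sqrt{\kappa'}$, where $\kappa'=\frac14\min(\kappa,\epsilon^{-4/3})$. If $\kappa'\ge2$, this follows from Theorem 4.1 applied at $\kappa'$. Otherwise it follows from $\bar N\ge1$. □

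## 5 Conclusions

The square root of the condition number governs the worst-case cost of the residual test in GLTR and GLRT only up to $\kappa\approx\epsilon^{-4/3}$. After that the cost grows like a power of $\log\kappa$, and it never exceeds $1/(8\epsilon^2)+O(1/\epsilon)$, however close the problem is to the hard case.

When $\kappa\epsilon^{4/3}$ stays between two positive constants, we have found the order $\epsilon^{-2/3}$ but not the leading constant. Our lower bounds concern the Krylov minimizers $x_k$, and do not exclude smaller residuals at other points of the same spaces. Finally, as in [9], a small residual certifies approximate criticality rather than global optimality.
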